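# Critical contrasts of plates and higher-order energies: a geometry-independent comparison with diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planar problems of order $2k$ with a rotationally invariant energy whose coefficient is $m$ on $N$ islands and $1$ elsewhere. The solution operator is singular at certain critical contrasts $m=1-1/t$. For smooth, simply connected, non-touching islands in the whole plane, the numbers $t\in(0,1)$ cluster at $k$ explicit points. We prove that the sum of their squared distances to these points is at most $k^2$ times the corresponding sum for diffusion on the same islands, plus $k(k-1)N/8$. The factor $k^2$ is sharp, and for positive definite energies a reverse inequality holds. No constant depends on the shapes of the islands or the gaps between them. For the infinite Kirchhoff plate we obtain an exact sum rule. For positive definite energies we also treat clamped domains, and show that for one Jordan island with boundary of zero area the sum is finite exactly when that boundary is a Weil–Petersson curve.

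## 1. INTRODUCTION

We study how a high-contrast problem of order $2k$ is related to the diffusion problem on the same geometry. Aksoylu and Yeter [2] carried the singular perturbation analysis (SPA) of [1] from diffusion to the plate. They showed that the discrete solution on a stiff island is a linear polynomial up to $\mathcal O(m^{-1})$, and proposed rotationally invariant bilinear forms for every order $2k$. In their work the members of this family are linked by a common method. We ask whether they are also linked by a quantitative law: *if diffusion is well behaved on a given set of islands, must the plate and all higher orders be, and conversely?*

The dependence on $m$ is governed by a self-adjoint operator $T$, through $K(1)^{-1}K(m)=I+(m-1)T$, where $K(m)$ is the stiffness operator. We show that the nontrivial eigenvalues of $T$ cluster at $k$ points. Let $\mathcal D_c^2$ be the sum of their squared distances to these points, and let $\mathcal D_1^2$ be this sum for diffusion. For a positive definite energy and $N$ smooth islands in the whole plane, we prove
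$$
C^{-1}\mathcal D_1^2-N\ \le\ \mathcal D_c^2\ \le\ k^2\,\mathcal D_1^2+\tfrac18k(k-1)N, \tag{1.1}
$$
where $C$ depends only on the energy. The islands may be arbitrarily thin, winding or close together. In comparison, the usual contrast-robust estimates contain extension constants that depend on shape and separation; see, e.g., [8].

For $k=1$, the eigenvalue problem for $T$ is Poincaré's variational problem, and is equivalent to that of the Neumann–Poincaré operator [5, 12]. Its relation to the Beurling transform goes back to Bergman and Schiffer [6]. The criterion for $\mathcal D_1<\infty$ on one island is due to Jones [10] and Takhtajan and Teo [15]. The case $k=2$ is tied to plane elasticity by the Airy stress function. There, Ando, Ji, Kang, Kim and Yu [3] found the two cluster points and computed the spectra of disks and ellipses. Ando, Kang and Miyanishi [4] obtained convergence rates on a fixed smooth curve. To our knowledge, the uniform comparison (1.1), the exact identities behind it and the Weil–Petersson criterion are new already for $k=2$. We know of no earlier description of this spectrum for $k\ge3$.

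Our results concern the continuous problem in two dimensions, and we make no claim about finite element matrices. For a polygonal island both sums in (1.1) are infinite.

In §2 we define the energies and the contrast spectrum. In §3 we prove the trace identity on which the article rests, and in §4 we derive (1.1) and the sum rule. In §5 we pass to clamped domains and draw consequences for the SPA. Rough interfaces are treated in §6, and §7 contains an example.

## 2. THE UNDERLYING PDE AND THE CONTRAST SPECTRUM

Identify $\mathbb R^2$ with $\mathbb C$, and write $\partial=\partial/\partial z$ and $\bar\partial=\partial/\partial\bar z$. Throughout, $\Omega_H$ is a union of $N$ bounded Jordan domains, the *islands*, with disjoint closures. The interface $\Gamma=\partial\Omega_H$ has zero area, and *smooth* means $C^\infty$. The domain $\Omega$ is either $\mathbb C$ or a bounded domain containing $\overline{\Omega}_H$. We write $\|\cdot\|_p$ for Schatten norms.

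### 2.1. Rotationally invariant bilinear forms

A rotation by $\vartheta$ multiplies $\partial^j\bar\partial^{k-j}u$ by $e^{i(2j-k)\vartheta}$. Hence every nonzero, nonnegative, rotationally invariant real quadratic form in $D^ku$ gives, after normalization and complexification,
$$
a_E(u,u)=4^k\sum_{j=0}^k c_j\int_E|\partial^j\bar\partial^{k-j}u|^2,\qquad c_j=c_{k-j}\ge0,\quad \sum_jc_j=1 .
$$
We always assume $c_0>0$. We call the weights *positive* if all $c_j>0$, which means that the form is positive definite in $D^ku$. The main examples are these.

- Diffusion has $c=(\frac12,\frac12)$.
- The plate with Poisson's ratio $\sigma\in(-1,1)$ has $c=(\frac{1-\sigma}4,\frac{1+\sigma}2,\frac{1-\sigma}4)$.
- The energy $|D^ku|^2$ has $c_j=2^{-k}\binom kj$.
- The trace-free part of $D^ku$ has $c=(\frac12,0,\dots,0,\frac12)$.

The forms $a_3$ and $a_4$ of [2, §6] belong to the same family.

### 2.2. Critical contrasts

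Let $V$ be the completion of $C_c^\infty(\Omega)$ in the norm given by $a_\Omega$. It is $H_0^k(\Omega)$ for bounded $\Omega$. For $\Omega=\mathbb C$ it is the space of functions with $D^ku\in L^2$, modulo polynomials of degree less than $k$.

Let $K(m):V\to V^*$ be the operator of the form $m\,a_{\Omega_H}+a_{\Omega\setminus\Omega_H}$. Define $T$ by $a_\Omega(Tu,v)=a_{\Omega_H}(u,v)$. Then $0\le T\le I$, and for a fixed load the solution is
$$
u(m)=(I+(m-1)T)^{-1}u(1). \tag{2.1}
$$
The *critical contrasts* are the numbers $1-1/t$ with $t\ne0$ in the spectrum of $T$. The limit $u(\infty)$ is the orthogonal projection of $u(1)$ onto $\ker T$. For positive weights, $\ker T$ consists of the functions that are polynomials of degree less than $k$ on each island.

Put
$$
s_j=c_0+\dots+c_j,\qquad \Sigma=\{s_0,\dots,s_{k-1}\},\qquad d_\Sigma(t)=\operatorname{dist}(t,\Sigma).
$$
The set $\Sigma$ is symmetric under $t\mapsto1-t$. We define the *spread*
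$$
\mathcal D_c^\Omega=\|(d_\Sigma1_{(0,1)})(T)\|_2\in[0,\infty].
$$
When it is finite, its square is $\sum_n d_\Sigma(t_n)^2$, where $t_n$ runs over the eigenvalues in $(0,1)$ with multiplicity. We omit the superscript when $\Omega=\mathbb C$, and write $\mathcal D_1$ for diffusion. Since $d_\Sigma$ is 1-Lipschitz, bounded self-adjoint operators satisfy [7]
$$
\|d_\Sigma(A)-d_\Sigma(A')\|_2\le\|A-A'\|_2. \tag{2.2}
$$

## 3. PROJECTIONS AND A TRACE IDENTITY

In this section and the next, $\Omega=\mathbb C$. Let $B$ be the Beurling transform, the unitary Fourier multiplier on $L^2(\mathbb C)$ with $B\bar\partial=\partial$. Let $P$ be multiplication by the indicator of $\Omega_H$. The map $u\mapsto2^k\bar\partial^ku$ is unitary from $V$ onto $L^2(\mathbb C)$, and $\partial^j\bar\partial^{k-j}u=B^j\bar\partial^ku$. Under this map,
$$
T=\sum_{j=0}^kc_jP_j,\qquad P_j=B^{-j}PB^j. \tag{3.1}
$$
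All orders are thus described by one sequence of projections.

Let $\omega_j=P_{j+1}-P_j$. Let $\mathcal A_j$ be the closure of its range, with orthogonal projection $\Pi_j$. Conjugation by $B$ shifts the index $j$. Since $\omega_j^2$ commutes with $P_j$ and $P_{j+1}$, so does $\Pi_j$.

Let $\mathcal H_n$ be the closure of $\mathcal A_0+\dots+\mathcal A_{n-1}$, with projection $Q_n$, and set $Q_0=0$. Then
$$
\mathcal H_n^\perp=\{f:\ P_0f=\dots=P_nf\}.
$$
This space is invariant under $P_0,\dots,P_n$, so $Q_n$ commutes with them. Define
$$
W_n=(P_0+P_n-I)Q_n,\qquad\text{so that}\qquad W_n^2=Q_n-(P_n-P_0)^2. \tag{3.2}
$$
On $\mathcal H_k^\perp$ the operator $T$ is a projection. For positive weights, every eigenvector of $T$ with eigenvalue $0$ or $1$ lies in $\mathcal H_k^\perp$. Therefore
$$
\mathcal D_c\le\|d_\Sigma(T)Q_k\|_2,\quad\text{with equality for positive weights.} \tag{3.3}
$$
In particular, $2\mathcal D_1=\|W_1\|_2$.

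**Lemma 3.1.** *For $n\ge1$, every $f\in\mathcal H_n$ satisfies $\partial^nf=0$ off $\Gamma$, and $\dim(\mathcal A_n\cap\mathcal H_n)\le nN$. Moreover, $\mathcal A_0$ contains $1_{\Omega_H}\bar z^{\,l}$ for all $l\ge0$.*

**Proof.** For $\psi\in C_c^\infty(\mathbb C\setminus\Gamma)$ and $0\le j\le n$ we have $P_j\bar\partial^n\psi=\bar\partial^n(1_{\Omega_H}\psi)$. So $\bar\partial^n\psi\perp\mathcal H_n$, which is the first claim.

If $f\in\mathcal A_n\cap\mathcal H_n$, then $g=B^nf\in\mathcal A_0$. Off $\Gamma$ we have $\partial g=0$ and $\bar\partial^ng=\partial^nf=0$. Thus $g$ is a polynomial in $\bar z$ of degree less than $n$ on each component of $\mathbb C\setminus\Gamma$. It vanishes on the unbounded component because $g\in L^2$. This gives the dimension bound.

Finally, if $\omega_0f=0$, then $BPf=PBf$ vanishes near infinity. Expanding the kernel $-\pi^{-1}(z-\zeta)^{-2}$ of $B$ gives $\int_{\Omega_H}f\zeta^l=0$ for all $l$. Hence $1_{\Omega_H}\bar z^{\,l}\perp\ker\omega_0$. ∎

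Now let $\Gamma$ be smooth and positively oriented. The chord direction $\theta(z,\zeta)=\arg(z-\zeta)$ is a smooth *symmetric* map from $\Gamma\times\Gamma$ to $\mathbb R/\pi\mathbb Z$. Hence the operators
$$
\Theta_n\varphi(z)=\frac1\pi\int_\Gamma e^{-2in\theta(z,\zeta)}\varphi(\zeta)\,d_\zeta\theta(z,\zeta),\qquad n\in\mathbb Z,
$$
have smooth kernels. The operator $\Theta_0$ is the classical double layer operator, and $\Theta_{\pm1}$ occur in the Sherman–Lauricella equation of plane elasticity. Put
$$
\tau=\operatorname{tr}\Theta_0^2=\frac1{\pi^2}\iint_{\Gamma\times\Gamma}\frac{\partial\theta}{\partial s_z}\,\frac{\partial\theta}{\partial s_\zeta}\,ds_z\,ds_\zeta ,
$$
where $s_z$ and $s_\zeta$ denote arc length. The next lemma says that the correlation of $\omega_j$ and $\omega_l$ does not depend on how far apart $j$ and $l$ are.

**Lemma 3.2.** *Let $\Gamma$ be smooth. Then $\tau=4\mathcal D_1^2+N$. For all $j\ne l$, the operator $\Pi_j\Pi_l$ is of trace class and*
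$$
\operatorname{tr}(\omega_j\omega_l)=-\tau. \tag{3.4}
$$

**Proof.** Let $X$ be $H^{1/2}(\Gamma)$ modulo locally constant functions. Define a bounded surjection $\gamma:L^2\to X$ by $\gamma(\bar\partial w)=w|_\Gamma$ for $\nabla w\in L^2$. Define $J:X\to L^2$ by
$$
\langle J\varphi,g\rangle=\frac1{2i}\int_\Gamma\overline{\gamma g}\,d\varphi .
$$
The pairing $\int_\Gamma\bar\psi\,d\varphi$ identifies $X$ with its antidual, so $J$ is injective with closed range. By Stokes' formula,
$$
\langle\omega_0\bar\partial w,\bar\partial v\rangle=\int_{\Omega_H}\big(\partial w\,\overline{\partial v}-\bar\partial w\,\overline{\bar\partial v}\big)=\frac1{2i}\int_\Gamma\bar v\,dw .
$$
Thus $\omega_0=J\gamma$. It follows that $J$ is an isomorphism onto $\mathcal A_0$ and that $\omega_0$ is invertible on $\mathcal A_0$.

We compute $L_n=\gamma B^nJ$. The kernels
$$
\Phi_0=\frac1\pi\log|z|^2,\qquad \Phi_n=\frac{(-1)^{n-1}}{\pi|n|}\Big(\frac{\bar z}z\Big)^n\quad(n\ne0)
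$$
satisfy $\partial\bar\partial\Phi_0=\delta_0$ and $\bar\partial\Phi_{n+1}=\partial\Phi_n$. For smooth $\varphi$ set
$$
w_n(z)=\frac i2\int_\Gamma\Phi_n(z-\zeta)\,d\varphi(\zeta).
$$
This function is continuous. Its gradient is at most logarithmic near $\Gamma$ and is $\mathcal O(|z|^{-2})$ at infinity, so $\nabla w_n\in L^2$.

The definition of $J$ gives $\partial J\varphi=\frac i2\,d\varphi$, a measure on $\Gamma$. Hence $\bar\partial w_0-J\varphi$ is antiholomorphic and square integrable on $\mathbb C$, and so vanishes. Consequently $\bar\partial w_n=B^nJ\varphi$ and $L_n\varphi=w_n|_\Gamma$. Integration by parts along $\Gamma$ yields
$$
L_n=(-1)^n\operatorname{sgn}(n)\,\Theta_n\qquad(n\neq0).
$$

For $n\ne0$ it follows that $\omega_0\omega_n=JL_{-n}\gamma B^n$ is of trace class, and hence so is $\Pi_0\Pi_n$. Since $\Theta_n$ annihilates locally constant functions,
$$
\operatorname{tr}(\omega_0\omega_n)=\operatorname{tr}_X(L_{-n}L_n)=-\operatorname{tr}(\Theta_{-n}\Theta_n)=-\tau .
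$$
In the last step the factors $e^{2in\theta(z,\zeta)}$ and $e^{-2in\theta(\zeta,z)}$ cancel. Shifting indices gives (3.4).

It remains to identify $\tau$. Split $d\zeta/(\zeta-z)=d\log|\zeta-z|+i\,d\theta$. The Cauchy singular operator $\frac1{\pi i}\,\mathrm{p.v.}\!\int_\Gamma\varphi\,d\zeta/(\zeta-z)$ then becomes $\Theta_0\varphi+w_0|_\Gamma$. Its square is the identity, by Plemelj's formulas. For real $\varphi$ the first term is real and the second is imaginary, so $\Theta_0^2+L_0^2=I$ on $X$.

Since $\omega_0J=JL_0$, the operator $W_1^2=\Pi_0-\omega_0^2$ on $\mathcal A_0$ is similar to $\Theta_0^2$ on $X$. The operator $\Theta_0$ fixes the $N$-dimensional space of locally constant functions. Therefore $4\mathcal D_1^2=\operatorname{tr}W_1^2=\tau-N$. ∎

**Lemma 3.3.** *Let $\Gamma$ be smooth and $n\ge1$. Then $\Pi_0+\dots+\Pi_{n-1}-Q_n$ is of trace class, with trace $\binom n2N$. The eigenvalue $1$ of $W_n^2$ has multiplicity $\binom n2N$, and*
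$$
\|W_n\|_2^2=4n^2\mathcal D_1^2+\binom n2N. \tag{3.5}
$$

**Proof.** Let $\mathbf S:\mathcal A_0\oplus\dots\oplus\mathcal A_{n-1}\to\mathcal H_n$ be the summation map, and let $\nu=\dim\ker\mathbf S$. By Lemma 3.1,
$$
\nu\le\sum_{i=1}^{n-1}\dim(\mathcal A_i\cap\mathcal H_i)\le\binom n2N.
$$
By (3.2), the eigenspace in question is $\mathcal Z=\mathcal H_n\cap\ker(P_n-P_0)$. The map $f\mapsto(\omega_jf)_{j<n}$ embeds $\mathcal Z$ in $\ker\mathbf S$.

Let $u\in C_c^\infty(\mathbb C)$ agree on each island with a combination of the $\binom n2$ monomials $z^a\bar z^b$ with $a,b<n\le a+b$. Then $g=\bar\partial^nu$ satisfies $P_0g=P_ng=0$, so $Q_ng\in\mathcal Z$. If $Q_ng=0$, then $P_jg=0$ for $0\le j\le n$. In that case $D^nu=0$ on $\Omega_H$, and all the combinations are trivial. Thus $\dim\mathcal Z=\nu=\binom n2N$.

We have $\mathbf S\mathbf S^*=\sum_j\Pi_j$ and $\mathbf S^*\mathbf S=I+\mathbf F$. Here $\mathbf F$ has zero diagonal blocks and trace class off-diagonal blocks $\Pi_l\Pi_j$, so $\operatorname{tr}\mathbf F=0$. The operators $\mathbf S\mathbf S^*$ and $\mathbf S^*\mathbf S$ are unitarily equivalent off their kernels, and $\mathbf F=-I$ on $\ker\mathbf S$. Hence $\operatorname{tr}(\sum_j\Pi_j-Q_n)=\nu$.

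Finally, $P_n-P_0=\sum_j\omega_j$, so
$$
W_n^2=\Big(Q_n-\sum_j\Pi_j\Big)+\sum_j(\Pi_j-\omega_j^2)-\sum_{j\ne l}\omega_j\omega_l .
$$
By Lemma 3.2 the trace is $-\nu+4n\mathcal D_1^2+n(n-1)(4\mathcal D_1^2+N)$, which is (3.5). ∎

## 4. MAIN COMPARISON RESULTS

**Theorem 4.1.** *Let $\Omega=\mathbb C$, let $\Gamma$ be smooth, and let $c_0>0$. The essential spectrum of $T$ in $(0,1)$ is $\Sigma$, and*
$$
\mathcal D_c^2\le k^2\mathcal D_1^2+\tfrac18k(k-1)N. \tag{4.1}
$$
*For the trace-free energy $c=(\frac12,0,\dots,0,\frac12)$,*
$$
\mathcal D_c=k\,\mathcal D_1. \tag{4.2}
$$
*For the plate with $-1<\sigma<1$, the eigenvalues $t_n\in(0,1)$ satisfy the absolutely convergent sum rule*
$$
\sum_n\Big(t_n-\frac{1-\sigma}4\Big)\Big(t_n-\frac{3+\sigma}4\Big)=(1-\sigma)\Big(2\mathcal D_1^2-\frac{1+3\sigma}{16}N\Big). \tag{4.3}
$$

**Proof.** We compare $T$ with
$$
\tilde T=T-\sum_{j=1}^kc_jW_j=\sum_{j=0}^kc_j\big[P_0(I-Q_j)+(I-P_0)Q_j\big].
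$$
On $\mathcal H_{i+1}\ominus\mathcal H_i$, for $0\le i<k$, it equals $s_iP_0+(1-s_i)(I-P_0)$. So its spectrum on $\mathcal H_k$ lies in $\Sigma$. By (3.5),
$$
\|W_j\|_2\le j\Big(4\mathcal D_1^2+\frac{k-1}{2k}N\Big)^{1/2}\qquad(1\le j\le k).
$$
The symmetry of the weights gives $\sum_jjc_j=k/2$. Now (4.1) follows from (2.2) and (3.3).

Since $T-\tilde T$ is compact, the essential spectrum of $T$ on $\mathcal H_k$ is that of $\tilde T$. We have $\tilde T=s_i$ on the range of the projection $P_i(Q_{i+1}-Q_i)$. By Lemma 3.3 this projection differs from $P_i\Pi_i$ by a compact operator, and $P_i\Pi_i$ has infinite rank by Lemma 3.1. So every $s_i$ lies in the essential spectrum.

For the trace-free energy, $\Sigma=\{\frac12\}$ and $(T-\frac12)Q_k=\frac12W_k$. Removing the $\binom k2N$ eigenvalues $\pm1$ of $W_k$ from (3.5) gives (4.2).

For the plate put $s=(1-\sigma)/4$. From (3.1),
$$
T-T^2=\sum_{i<l}c_ic_l(P_i-P_l)^2=s(1-2s)(\omega_0^2+\omega_1^2)+s^2(Q_2-W_2^2).
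$$
Therefore
$$
(T-s)(T-1+s)Q_2=s(1-2s)(Q_2-\omega_0^2-\omega_1^2)+s^2W_2^2 .
$$
By Lemma 3.3 this operator is of trace class, with trace
$$
s(1-2s)(8\mathcal D_1^2-N)+s^2(16\mathcal D_1^2+N)=8s\mathcal D_1^2-s(1-3s)N .
$$
This is (4.3). ∎

**Remark 4.1.** The quantity $\mathcal D_1$ is unbounded on ellipses (§7). So (4.2) shows that $k^2$ in (4.1) cannot be reduced, even at the price of a larger multiple of $N$.

The reverse inequality must exclude cancellation among the terms $c_jW_j$. The next lemma does this and requires no smoothness. In it, $\lesssim$ hides a constant depending only on $c$.

**Lemma 4.1.** *Let $\Omega=\mathbb C$ and $k\ge2$. Let the weights be positive, and suppose that $\delta=(\mathcal D_c^2+N)^{1/2}$ is finite. Then $\|W_1\|_4^2\lesssim\delta$. Moreover, $\|W_1\|_2\lesssim\delta$ if $k$ is odd, and $\|\Pi_0\Pi_1\|_2\lesssim\delta$ if $k$ is even.*

**Proof.** *Step 1: the extreme clusters.* Put $\Lambda=Q_k-Q_{k-1}$, $\omega=\omega_{k-1}$ and $Y=\Lambda(I-\omega^2)\Lambda\ge0$. The projections $P_0,\dots,P_{k-1}$ commute with $\Lambda$ and coincide on its range. Both $\Lambda_-=\Lambda(I-P_{k-1})$ and $\Lambda_+=\Lambda P_{k-1}$ commute with $Y$.

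For $f$ in the range of $\Lambda_-$ we have $\langle Tf,f\rangle=c_0\|\omega f\|^2$. For $f$ in the range of $\Lambda_+$ we have $\langle(I-T)f,f\rangle=c_0\|\omega f\|^2$. Both $c_0-t$ and $t-1+c_0$ are at most $d_\Sigma(t)$, so
$$
0\le c_0Y\Lambda_\pm\le\Lambda_\pm d_\Sigma(T)\Lambda_\pm .
$$
By (3.3), $\|Y\|_2\lesssim\delta$.

Let $M:\operatorname{ran}\Lambda\to\mathcal A_{k-1}$ be the restriction of $\omega$. Then $I-M^*M=Y$ and
$$
I-MM^*=(\Pi_{k-1}-\omega^2)+\omega Q_{k-1}\omega. \tag{4.4}
$$
The operator $\omega$ maps $\ker M^*$ injectively into $\mathcal A_{k-1}\cap\mathcal H_{k-1}$. Lemma 3.1 therefore gives
$$
\|I-MM^*\|_2^2\le\|Y\|_2^2+(k-1)N .
$$
Both summands in (4.4) are nonnegative, so $\|W_1\|_4^2\lesssim\delta$ and $\|Q_{k-1}\omega\|_4^2\lesssim\delta$. For $0\le j<k-1$ write
$$
\Pi_j\Pi_{k-1}=\Pi_j(Q_{k-1}\omega)\omega+\Pi_j(\Pi_{k-1}-\omega^2).
$$
Using $\|W_1^2\|_4\le\|W_1\|_4$ and shifting indices, we obtain
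$$
\|W_1\|_4+\|\Pi_j\Pi_l\|_4\lesssim\delta^{1/2}\qquad(0<|j-l|<k). \tag{4.5}
$$

*Step 2: linearization.* For $0\le j<k$, summation by parts in (3.1) gives
$$
T=s_jP_j+(1-s_j)P_{j+1}-\sum_{0\le l<j}s_l\omega_l+\sum_{j<l<k}(1-s_l)\omega_l .
$$
Let $\mathbf S$ and $\mathbf F$ be as in the proof of Lemma 3.3, with $n=k$. Then $T\mathbf S=\mathbf S\mathbf T$, where $\mathbf T$ acts on $\bigoplus_{j<k}\mathcal A_j$ with blocks
$$
\mathbf T_{lj}=\begin{cases}-s_l\,\omega_l\Pi_j,&l<j,\\ s_jP_j+(1-s_j)P_{j+1},&l=j,\\ (1-s_l)\,\omega_l\Pi_j,&l>j.\end{cases}
$$
On $\mathcal A_j$ we have $P_j+P_{j+1}=I+U_j$, where $U_j=B^{-j}W_1B^j$. Let $\mathbf T_0$ be block diagonal, with $j$th block
$$
s_j(I-P_{j+1})+(1-s_j)P_{j+1}\quad(j<k/2),\qquad s_jP_j+(1-s_j)(I-P_j)\quad(j\ge k/2).
$$
It is self-adjoint with spectrum in $\Sigma$. Denote its spectral projections by $E_s$. By (4.5), the remainder $\mathbf R=\mathbf T-\mathbf T_0$ satisfies $\|\mathbf R\|_4\lesssim\delta^{1/2}$, and so does $\mathbf F$. Also $\|\mathbf R\|\lesssim1$.

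Let $p(t)=\prod_{s\in\Sigma}(t-s)$. Since $p(\mathbf T_0)=0$, we have $\|p(\mathbf T)\|_4\lesssim\delta^{1/2}$. Since $|p|\le d_\Sigma$ on $[0,1]$, the identity
$$
p(\mathbf T)=\mathbf S^*p(T)\mathbf S-\mathbf F\,p(\mathbf T)
$$
and Hölder's inequality improve this to $\|p(\mathbf T)\|_2\lesssim\delta$.

Expand $p(\mathbf T_0+\mathbf R)$. The terms with at least two factors $\mathbf R$ have Hilbert–Schmidt norm $\lesssim\delta$. The linear term is $\sum_sp'(s)E_s\mathbf RE_s$, because the divided difference of $p$ at two distinct roots vanishes. The roots are simple, so
$$
\Big\|\sum_{s\in\Sigma}E_s\mathbf RE_s\Big\|_2\lesssim\delta. \tag{4.6}
$$

*Step 3: the middle clusters.* If $k=2r+1$, then $s_r=\frac12$, and the $r$th block of $\mathbf T_0$ is $\frac12I$. The $(r,r)$ block of the operator in (4.6) is therefore $\frac12U_r$. Hence $\|W_1\|_2\lesssim\delta$.

If $k=2r$, put $s=s_{r-1}=1-s_r$. Blocks $r-1$ and $r$ of $\mathbf T_0$ are both restrictions of $s(I-P_r)+(1-s)P_r$. Since $\omega_r=(I-2P_r)\Pi_r+U_r$,
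$$
\mathbf R_{r,r-1}=s(I-2P_r)\Pi_r\Pi_{r-1}+s\,U_r\Pi_r\Pi_{r-1}.
$$
The second term has Hilbert–Schmidt norm $\lesssim\delta$ by (4.5). The first commutes with $P_r$, so it appears unchanged in the $(r,r-1)$ block of (4.6). As $I-2P_r$ is unitary, $\|\Pi_r\Pi_{r-1}\|_2\lesssim\delta$. ∎

**Theorem 4.2.** *Let $\Omega=\mathbb C$, let $\Gamma$ be smooth, and let the weights be positive. Then $\mathcal D_1^2\le C(\mathcal D_c^2+N)$, where $C$ depends only on $c$.*

**Proof.** The case $k=1$ is trivial, and odd $k\ge3$ is contained in Lemma 4.1. For even $k$, combine that lemma with the following consequence of (3.4):
$$
4\mathcal D_1^2+N=|\operatorname{tr}(\omega_0\,\Pi_0\Pi_1\,\omega_1\,\Pi_1\Pi_0)|\le\|\Pi_0\Pi_1\|_2^2 .\qquad∎
$$

## 5. CONSEQUENCES FOR THE SINGULAR PERTURBATION ANALYSIS

In this section the weights are positive. We write $T^\Omega$ for the operator on $\Omega$ and keep $T$ for (3.1). Put
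$$
\rho^2=\frac1\pi\int_{\Omega_H}\operatorname{dist}(x,\partial\Omega)^{-2}\,dx ,
$$
with $\rho=0$ for $\Omega=\mathbb C$. This number is bounded over all configurations in a fixed compact subset of $\Omega$. The next lemma therefore transfers both sides of (1.1) to such clamped problems, up to constants.

**Lemma 5.1.** *We have $\mathcal D_c^\Omega\le\mathcal D_c+k\rho$ and $\mathcal D_c\le\mathcal D_c^\Omega+k\rho$.*

**Proof.** Let $\Omega$ be bounded, and let $\Pi_\Omega$ be the projection onto $\bar\partial^kH_0^k(\Omega)$. Then $T^\Omega$ is the compression of $T$ to this space. Every $f\in\ker\Pi_\Omega$ satisfies $\partial^kf=0$ in $\Omega$.

Write $T=P_0(I-Q_k)+T'$ with $T'=TQ_k$. If $\bar\partial^ku$ is in the range of $P_0(I-Q_k)$, then $D^ku=0$ outside $\Omega_H$. After subtraction of a polynomial, $u$ is supported in $\overline\Omega_H$. So this range lies in that of $\Pi_\Omega$.

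It follows that the spectral part of $T^\Omega$ in $(0,1)$ is that of $\Pi_\Omega T'\Pi_\Omega$. Up to unitary equivalence it is therefore that of
$$
T''=T'^{1/2}\,\Pi_\Omega\,T'^{1/2}\quad\text{on }\mathcal H_k .
$$
Since $T''\le T'$, the number $1$ is not an eigenvalue of $T''$. Neither is $0$: by Lemma 3.1, any $f\in\mathcal H_k\cap\ker\Pi_\Omega$ satisfies $\partial^kf=0$ on $\mathbb C$, and so vanishes. Thus $\mathcal D_c^\Omega=\|d_\Sigma(T'')\|_2$. As $0\le T'-T''\le I$,
$$
\|T'-T''\|_2^2\le\operatorname{tr}(T'-T'')\le\sum_jc_j\|PB^j(I-\Pi_\Omega)\|_2^2 .
$$

For $f\in\ker\Pi_\Omega$, the function $g=B^jf$ satisfies $\Delta^kg=0$ in $\Omega$. Its mean over the circle of radius $r<\operatorname{dist}(x,\partial\Omega)$ about $x$ is $q(r^2)$, where $q$ is a polynomial of degree less than $k$. Expansion in Legendre polynomials gives $|q(0)|^2\le k^2\ell^{-1}\int_0^\ell|q|^2$ for every $\ell>0$. Hence
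$$
|g(x)|^2\le\frac{k^2\|f\|^2}{\pi\operatorname{dist}(x,\partial\Omega)^2}.
$$
Integrating this bound on the evaluation functionals over $\Omega_H$ gives $\|PB^j(I-\Pi_\Omega)\|_2\le k\rho$. Now apply (2.2). ∎

The constant in $u(m)=u(\infty)+\mathcal O(m^{-1})$ depends on the geometry. We can now confine that dependence to a subspace whose dimension is bounded by the double layer integral $\tau$ and by $\rho$.

**Theorem 5.1.** *Let $\Gamma$ be smooth and the weights positive. There is a subspace $Z\subset V$, independent of $m$, with*
$$
\dim Z\le k^2c_0^{-2}(\sqrt\tau+2\rho)^2,
$$
*such that, whenever $u(1)\perp Z$ and $m\ge1$,*
$$
\|u(m)-u(\infty)\|_V\le\frac2{c_0m}\|u(1)\|_V .
$$

**Proof.** Let $Z$ be the spectral subspace of $T^\Omega$ for $(0,c_0/2)$. By (4.1) and Lemmas 3.2 and 5.1,
$$
\tfrac12c_0\sqrt{\dim Z}\le\mathcal D_c^\Omega\le k\big(\tfrac12\sqrt\tau+\rho\big).
$$
The estimate follows from (2.1), because $1+(m-1)t\ge c_0m/2$ for $t\ge c_0/2$. ∎

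Let $t_*$ be the infimum of the nonzero spectrum of $T^\Omega$, and put $m_*=1/t_*-1$. By (2.1), the expansion of the solution operator in powers of $1/m$ converges for $|m|>m_*$, and on no larger set of this form.

**Theorem 5.2.** *For positive weights, $m_*\ge(1-c_0)/c_0$. The inequality is strict unless $\Omega_H$ is a single disk. Equality holds for a disk in $\Omega=\mathbb C$ if $c_0=\min_jc_j$.*

**Proof.** Let $\chi$ be the indicator of one island $\Omega_1$. Choose $u\in C_c^\infty(\mathbb C)$ equal to $z^k/k!$ on $\Omega_1$ and to zero on the other islands. Then $g=\bar\partial^ku$ satisfies $P_jg=0$ for $0\le j<k$, and $PB^kg=\chi$. The same holds for $f=Q_kg$, since $P_k=P_0$ on $\mathcal H_k^\perp$. Thus
$$
\langle T''f,f\rangle\le\langle Tf,f\rangle=c_0\|P_kf\|^2\le c_0\|f\|^2,
$$
where $T''=TQ_k$ if $\Omega=\mathbb C$. Since $T''$ is injective on $\mathcal H_k$, we get $t_*\le c_0$.

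If $t_*=c_0$, then $B^kf=\chi$, and $P_{k-1}f=0$ becomes $PB^{-1}\chi=0$. Complex conjugation gives $B\chi=0$ on $\Omega_H$. The continuous function $w=(\pi z)^{-1}*\chi$ satisfies $\bar\partial w=\chi$ and $\partial w=B\chi$. It is holomorphic and nonconstant outside $\overline\Omega_1$, so there is no other island.

On $\Omega_1$ we have $w=\bar z-\bar a$ for some $a$. Then $(z-a)w$ is bounded and holomorphic outside $\overline\Omega_1$, and equals the real number $|z-a|^2$ on $\Gamma$. It is therefore constant, and $\Gamma$ is a circle.

For a disk, $\Theta_0$ has constant kernel, so $\tau=1$ and $\mathcal D_1=0$. By Lemma 3.3, $W_n^2$ is then a projection for every $n$, and hence so is $A=(P_n-P_0)^2$. Since $[P_0,P_n]^*[P_0,P_n]=A-A^2$, all the $P_j$ commute. The spectrum of $T$ thus consists of sums of subsets of the weights, and $t_*\ge\min_jc_j$. ∎

**Remark 5.1.** The least possible threshold $m_*$ is $1$ for diffusion, $(3+\sigma)/(1-\sigma)$ for plates with $\sigma\ge-1/3$, and $2^k-1$ for the energy $|D^ku|^2$. The commutativity on the disk reflects the action of $B$ on poly-Bergman spaces described by Karlovich and Pessoa [11] and, on the half-plane, by Vasilevski [16].

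## 6. GENERALIZATION TO ROUGH INTERFACES

Let $N=1$. Let $\phi$ map the unit disk $\mathbb D$ conformally onto $\Omega_H$, and put $b=\phi''/\phi'$. The curve $\Gamma$ is called *Weil–Petersson* if $b\in L^2(\mathbb D)$. Let $A^2$ be the Bergman space of $\Omega_H$. We use the following known facts about bounded Jordan domains.

1. Polynomials are dense in $A^2$ (Carleman's theorem).
2. The restriction $G$ of $PB$ to $\{\bar g:g\in A^2\}$ is, up to unitary maps, the Grunsky operator of $\phi$ [6].
3. The Grunsky operator is compact if and only if $(1-|z|^2)b(z)\to0$ as $|z|\to1$. It is Hilbert–Schmidt if and only if $b\in L^2(\mathbb D)$. See [10, 15] and [14, Chapter 11].

**Theorem 6.1.** *Let $\Omega_H$ be one Jordan domain with boundary of zero area. For every $k$, all positive weights and every $\Omega$ as in §2, the spread $\mathcal D_c^\Omega$ is finite if and only if $\Gamma$ is a Weil–Petersson curve.*

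**Proof.** By Lemma 5.1 we may take $\Omega=\mathbb C$. By Lemma 3.1 and fact 1,
$$
\mathcal A_0\cap\operatorname{ran}P=\{\bar g:g\in A^2\}.
$$
On this space $W_1^2=P_0P_1P_0=G^*G$. By the two-subspace theorem [9], the spectral parts of $W_1^2$ in $(0,1)$ on $\operatorname{ran}P$ and on $\ker P$ are unitarily equivalent. The number $1$ is not an eigenvalue of $W_1^2$. Hence $2\mathcal D_1^2=\|G\|_2^2$, which settles $k=1$.

Suppose that $\Gamma$ is Weil–Petersson. Replacing $\phi(z)$ by $\phi(rz)$, with $r<1$, multiplies the $(i,j)$ Grunsky coefficient by $r^{i+j}$. By (4.1), the smooth islands $\phi(r\mathbb D)$ therefore have uniformly bounded spread. Their operators $T_r$ converge strongly to $T$ as $r\to1$. For continuous $\psi$ with $0\le\psi\le d_\Sigma^21_{(0,1)}$, Fatou's lemma gives
$$
\operatorname{tr}\psi(T)\le\liminf_{r\to1}\operatorname{tr}\psi(T_r).
$$
Letting $\psi$ increase to $d_\Sigma^21_{(0,1)}$ shows that $\mathcal D_c<\infty$.

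Conversely, suppose that $\mathcal D_c<\infty$. For odd $k$, Lemma 4.1 and fact 3 finish the proof. For even $k$, they show that $\Pi_0\Pi_{-1}$ is Hilbert–Schmidt and that
$$
(1-|z|^2)|b(z)|\le\tfrac12\quad\text{outside a compact subdisk.} \tag{6.1}
$$
Complex conjugation exchanges $B$ with $B^{-1}$, and so exchanges $\mathcal A_0$ with $\mathcal A_{-1}$. Hence
$$
\int_{\Omega_H}gh=\langle\Pi_0\Pi_{-1}g,\bar h\rangle\qquad(g,h\in A^2).
$$
This is the Friedrichs form. Following Lin and Rochberg [13], we treat it as a Hankel form on the disk.

For $a\in\mathbb D$ put $e_a(z)=z(1-|a|^2)(1-\bar az)^{-2}$. Define $g_a,h_a\in A^2$ by
$$
(g_a\circ\phi)\phi'=e_a,\qquad h_a\circ\phi=e_a/\phi'(a).
$$
Differentiating the Bergman reproducing formula for $\phi'$ twice gives
$$
\Big|\int_{\Omega_H}g_ah_a\Big|=\frac\pi6(1-|a|^2)^2\Big|\frac{\phi'''(a)}{\phi'(a)}\Big|. \tag{6.2}
$$

The functions $h_a$ are bounded in $A^2$. To see this, let $\mu_a(w)=(a-w)/(1-\bar aw)$. Integrating (6.1) along a hyperbolic geodesic gives $|\phi'(\mu_a(w))/\phi'(a)|\le C(1-|w|)^{-1/4}$. Since $|e_a|\le|\mu_a'|$, a change of variables yields
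$$
\|h_a\|^2\le C^2\int_{\mathbb D}(1-|w|)^{-1/2}<\infty .
$$

Let $d\lambda(a)=(1-|a|^2)^{-2}dA(a)$. Multiplication by $z$ is a contraction on the Bergman space of $\mathbb D$, so the reproducing formula gives $\int|\langle g,g_a\rangle|^2d\lambda\le\pi^2\|g\|^2$ for $g\in A^2$. Consequently
$$
\int\|\Pi_0\Pi_{-1}g_a\|^2\,d\lambda\le\pi^2\|\Pi_0\Pi_{-1}\|_2^2 .
$$
With (6.2) and $\phi'''/\phi'=b'+b^2$, we conclude that
$$
\int_{\mathbb D}(1-|z|^2)^2|b'+b^2|^2<\infty .
$$

Finally, comparing Taylor coefficients and then using (6.1), we find for $r<1$ that
$$
\begin{aligned}
\int_{r\mathbb D}|b|^2&\le\pi|b(0)|^2+\frac32\int_{r\mathbb D}(1-|z|^2)^2|b'|^2\\
&\le C_1+3\int_{r\mathbb D}(1-|z|^2)^2|b|^4\ \le\ C_2+\frac34\int_{r\mathbb D}|b|^2 .
\end{aligned}
$$
The constants do not depend on $r$, so $b\in L^2(\mathbb D)$. ∎

## 7. AN EXAMPLE

Let $\Omega=\mathbb C$, and let the island be an ellipse of aspect ratio $\kappa\ge1$. The nontrivial eigenvalues of $\Theta_0$ are $\pm\big(\frac{\kappa-1}{\kappa+1}\big)^n$ for $n\ge1$; see [5]. Hence
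$$
\tau=\frac{\kappa+\kappa^{-1}}2,\qquad \mathcal D_1^2=\frac{(\kappa-1)^2}{8\kappa}.
$$
For the plate, the sum in (4.3) therefore equals
$$
(1-\sigma)\Big(\frac{(\kappa-1)^2}{4\kappa}-\frac{1+3\sigma}{16}\Big).
$$
For every order and all positive weights, Theorems 4.1 and 4.2 show that $\mathcal D_c^2+1$ is comparable to $\kappa$, with constants depending only on $c$. By Theorem 5.1, the $\mathcal O(m^{-1})$ estimate holds with the constant $2/c_0$ on a subspace of codimension at most $k^2\kappa/c_0^2$.
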